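\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{ntheorem}
\usepackage{enumitem}

\theoremseparator{.}
\theoremheaderfont{\itshape\bfseries}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{An Elementary Stability Proof for Torque Control with Joint Position and Velocity Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pasandi and Pucci designed a torque controller that keeps a fully actuated manipulator within its joint position and velocity limits.
Their main theorem asserts that a feasible desired trajectory is globally asymptotically stable, provided that an auxiliary velocity reference stays well defined.
We prove this theorem without a Lyapunov function.
One linear substitution turns the error dynamics of each joint into a loop of two first-order lags.
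A lag cannot amplify its input, and the condition on the gains makes the loop gain smaller than one.
The argument also covers a larger set of gains.
As in the original proof, feasibility is understood to include a bounded parametrized desired velocity; an example shows that the theorem is false otherwise.
\end{abstract}

\section{Introduction}

A tracking controller for a manipulator has to respect the position and velocity limits of the joints during transients as well as on the desired trajectory.
Pasandi and Pucci \cite{PP} gave such a controller for fully actuated manipulators.
This paper gives a simpler proof of their stability theorem.

One way to treat the limits is to build them into the generator of the reference, as in \cite{CPG}.
This constrains the commanded motion, while the tracking transient needs a separate analysis.

Barrier methods act on the closed loop.
They include barrier Lyapunov functions \cite{Tee} and safety filters based on control barrier functions; see \cite{Gupta,Lawan} for recent designs for robots.
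These works study other control laws than that of \cite{PP}.

Parametrization writes the constrained variables as bounded functions of free ones.
Charbonneau, Nori and Pucci \cite{CNP} did this for the positions, and proved convergence with a Lyapunov function and Barbalat's lemma.
In \cite{PP}, the velocities are parametrized too.
The proof there, which is the only earlier proof of the theorem known to us, starts from a quadratic form with a cross term.
It checks positivity by a Schur complement, regroups the derivative into two nonpositive terms, and invokes Lyapunov's theorem with radial unboundedness.

We replace these steps by one observation.
After a linear substitution, the errors of each joint obey
\begin{equation*}
\dot x=\alpha(t)(w-x),\qquad \dot w=k_3(\theta x-w),
\end{equation*}
with $\alpha,k_3>0$ and $|\theta|<1$.
Thus $x$ follows $w$, and $w$ follows a fraction of $x$.
The only stability tool needed is the solution formula for a scalar linear equation.
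The gain condition $k_2^2<k_1k_3$ of \cite{PP} means $0<\theta<1$, so the proof extends at no cost to $k_2^2<2k_1k_3$.
We keep the hypotheses that the auxiliary reference is well defined and that the desired trajectory is feasible, the latter in the sense explained in Remark~\ref{rem:feasible}.
We also check two points on which the original argument depends but which it leaves implicit: the time-varying decay rate does not die out, and convergence to the auxiliary reference implies convergence to the desired one.

The ingredients are classical.
Estimating a feedback loop first by suprema and then by upper limits is the small-gain method of \cite{JTP,Teel}.
The variable $w$ is a composite error in the spirit of \cite{SL}, and similar substitutions are used in second-order consensus problems.
The condition $|\theta|<1$ is a form of diagonal dominance \cite{Willems}.
Our contribution is to recognize this structure in the controller of \cite{PP}.
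No result from the cited papers is used in the proof.

Sections~\ref{sec:notation} and~\ref{sec:problem} fix the notation and the assumptions.
Section~\ref{sec:controller} recalls the controller and states the theorem.
Section~\ref{sec:examples} examines the hypotheses on two examples, and Section~\ref{sec:conclusions} concludes.
The proof is in the Appendix.

\section{NOTATION}\label{sec:notation}

\begin{itemize}
\item Scalar functions, products and inequalities act on vectors componentwise.
\item $\operatorname{diag}(v)$ is the diagonal matrix whose diagonal is $v$.
\item The initial time is $t_0\ge0$, and upper limits are taken as $t\to\infty$.
\item When a single joint is considered, its index is omitted.
\end{itemize}

\section{PROBLEM STATEMENT}\label{sec:problem}

Consider a manipulator with joint positions $q\in\mathbb R^n$, torques $\tau\in\mathbb R^n$, and dynamics
\begin{equation}\label{eq:plant}
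M(q)\ddot q+C(q,\dot q)\dot q+G(q)=\tau,
\end{equation}
where the inertia matrix $M$ is positive definite.
The admissible positions and velocities form the open boxes
\begin{align*}
\mathcal Q_q&=\{q: q_{\min}<q<q_{\max}\},\\
\mathcal Q_{\dot q}&=\{v: \dot q_{\min}<v<\dot q_{\max}\}.
\end{align*}
The task is to track a trajectory $q_d(t)$ without leaving them.

\begin{assumption}\label{as:reference}
The trajectory $q_d$ is twice differentiable on $[0,\infty)$, with bounded first and second derivatives.
It is feasible: $q_d$ stays in $\mathcal Q_q$, and $\dot q_d$ stays in a compact subset of $\mathcal Q_{\dot q}$.
\end{assumption}

\begin{assumption}\label{as:boxes}
Both boxes are nonempty, that is, $q_{\min}<q_{\max}$ and $\dot q_{\min}<\dot q_{\max}$.
\end{assumption}

\begin{remark}\label{rem:feasible}
In \cite{PP}, feasibility is written as pointwise membership in the open boxes, but Remark~1 and the proof there identify it with boundedness of the parametrized states.
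The compactness in Assumption~\ref{as:reference} says exactly that the parametrized desired velocity $\psi_d$, defined below, is bounded.
With pointwise membership alone the theorem of \cite{PP} is false (Section~\ref{sec:counter}); Remark~\ref{rem:pointwise} records what remains true.
We need no margin between $q_d$ and the position limits.
\end{remark}

\section{CONTROLLER ARCHITECTURE}\label{sec:controller}

The construction in this section is that of \cite{PP}.
Let $q_0,\dot q_0$ be the centers of the two boxes and $\delta_q,\delta_{\dot q}$ their half-widths.
The states $\zeta,\psi\in\mathbb R^n$ are defined by
\begin{equation}\label{eq:param}
q=q_0+\delta_q\tanh\zeta,\qquad
\dot q=g(\psi):=\dot q_0+\delta_{\dot q}\tanh\psi .
\end{equation}
The limits hold whenever these states are finite.
Differentiation gives $\dot q=J_\zeta\dot\zeta$ and $\ddot q=J_\psi\dot\psi$, where
\begin{equation*}
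J_\zeta=\operatorname{diag}(\delta_q\cosh^{-2}\zeta),\qquad
J_\psi=\operatorname{diag}(\delta_{\dot q}\cosh^{-2}\psi).
\end{equation*}
Let $(\zeta_d,\psi_d)$ correspond to $(q_d,\dot q_d)$ under \eqref{eq:param}.
The auxiliary reference $\psi_r$ and the errors are
\begin{equation}\label{eq:ref}
\begin{aligned}
v_r&=J_\zeta J_{\zeta_d}^{-1}\dot q_d, &\qquad \psi_r&=g^{-1}(v_r),\\
e_\zeta&=\zeta-\zeta_d, & e_\psi&=\psi-\psi_r .
\end{aligned}
\end{equation}
The control law is
\begin{equation}\label{eq:law}
\begin{aligned}
\tau={}&C\dot q+G\\
&+MJ_\psi\big(\dot\psi_r-k_2^{-1}k_1\dot e_\zeta-k_2e_\zeta-k_3e_\psi\big),
\end{aligned}
\end{equation}
with constant $n\times n$ gains $k_1,k_2,k_3$.

This law makes sense only while $v_r\in\mathcal Q_{\dot q}$.
We call $\psi_r$ \emph{well defined} along a motion if it is finite initially and does not become unbounded in finite time.
No bound uniform in time is required.

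\begin{theorem}\label{thm:main}
For the closed loop \eqref{eq:plant}, \eqref{eq:law}, suppose that
\begin{enumerate}[label=T1.\arabic*), leftmargin=30pt]
\item the gains $k_1,k_2,k_3$ are diagonal with positive diagonal entries,
\item $2k_3-k_2k_1^{-1}k_2$ is positive definite,
\item Assumptions~\ref{as:reference} and~\ref{as:boxes} are satisfied, and
\item $\psi_r$ is well defined along the motions considered.
\end{enumerate}
Then $(\zeta_d,\psi_d)$ is globally asymptotically stable.
That is, it is stable in the sense of Lyapunov, and every such motion, whatever its initial error, exists for all $t\ge t_0$ and satisfies $(\zeta-\zeta_d,\psi-\psi_d)\to0$.
\end{theorem}

Theorem~1 of \cite{PP} requires $k_3-k_2k_1^{-1}k_2$ to be positive definite, which implies T1.2.
By \eqref{eq:param}, the motions in the theorem respect all the limits and satisfy $(q-q_d,\dot q-\dot q_d)\to0$.
As in \cite{PP}, the word ``globally'' is subject to T1.4.
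The proof shows that T1.4 is automatic for small initial errors.
It holds for all initial states if $q_d$ is constant, because then $v_r=\dot q_d=0$.

\section{EXAMPLES}\label{sec:examples}

\subsection{Gains for a two-link manipulator}

The two-link study in \cite{PP} uses $(k_1,k_2,k_3)=(22,20,10)$ for the first joint.
Here
\begin{equation*}
k_1k_3=220<k_2^2=400<2k_1k_3=440 .
\end{equation*}
These gains violate the condition of \cite{PP} but satisfy T1.2.
Theorem~\ref{thm:main} therefore covers their use in \eqref{eq:law}.
It says nothing about the modified law that \cite{PP} adopts for discrete implementation.

\subsection{A desired velocity that approaches its limit}\label{sec:counter}

This example shows that boundedness of $\psi_d$ cannot be dropped.
It uses Steps 1 and 2 of the Appendix, which do not rely on that boundedness.
Take one joint with $\mathcal Q_q=\mathcal Q_{\dot q}=(-1,1)$, any positive gains with $k_2^2<k_1k_3$, and
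\begin{equation*}
q_d(t)=\tfrac12+\int_0^t\tanh(s^2)\cos(2\pi s)\,ds .
\end{equation*}
Integration by parts gives $|q_d-\frac12|\le1/\pi$, so $0<q_d<1$.
Also $|\dot q_d|<1$ and $\ddot q_d$ is bounded.
However, $\psi_d(j)=j^2$ at the integers $j\ge0$.

Start at $t_0=0$ with $\zeta-\zeta_d=\eta>0$ and $\psi=\psi_d=0$.
In \eqref{eq:loop} we then have $x(0)=w(0)=\eta$ and $\theta>0$.
While $x>0$, the second equation gives $w(t)\ge\eta e^{-k_3t}$.
Since $x(t)$ is a weighted mean of $\eta$ and past values of $w$, also $x(t)\ge\eta e^{-k_3t}$.
So $x$ never vanishes and this bound persists.

As $\zeta_d>0$, we have $\cosh\zeta\ge\cosh\zeta_d\cosh x$.
Hence $|v_r|\le\cosh^{-2}x\le(1+x^2)^{-1}$, and
\begin{equation*}
|\psi_r|\le\tfrac12\log(1+2x^{-2})=O(1+t).
\end{equation*}
Thus T1.4 holds.
Since $e_\psi$ is bounded, $\psi(j)-\psi_d(j)\to-\infty$, however small $\eta$ is.

\section{CONCLUSIONS}\label{sec:conclusions}

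At each joint, the controller of Pasandi and Pucci closes a loop of two first-order lags with gain $1-k_2^2/(k_1k_3)$.
For a feasible desired trajectory and a well-defined auxiliary reference, stability and convergence follow when this number lies in $(-1,1)$.
The analysis is in continuous time with an exact model, and it does not address the sensitivity to sampling reported in \cite{PP}.

\section*{APPENDIX}
\setcounter{subsection}{0}

\subsection{Proof of Theorem \ref{thm:main}}

\emph{Step 1: two lags in a loop.}
By \eqref{eq:ref}, $J_\zeta\dot\zeta_d=v_r$.
Subtract this from $J_\zeta\dot\zeta=\dot q$.
Next, insert \eqref{eq:law} into \eqref{eq:plant} and cancel the invertible matrix $MJ_\psi$.
The results are
\begin{equation}\label{eq:errors}
\begin{aligned}
J_\zeta\dot e_\zeta&=g(\psi_r+e_\psi)-g(\psi_r),\\
\dot e_\psi+k_2^{-1}k_1\dot e_\zeta&=-k_2e_\zeta-k_3e_\psi .
\end{aligned}
\end{equation}
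The joints are decoupled, so fix one of them and put
\begin{equation*}
x=e_\zeta,\qquad w=e_\zeta+\frac{k_2}{k_1}e_\psi,\qquad
\theta=1-\frac{k_2^2}{k_1k_3}.
\end{equation*}
Then $|\theta|<1$ by T1.1 and T1.2, and \eqref{eq:errors} reads
\begin{equation}\label{eq:loop}
\dot x=\alpha\,(w-x),\qquad \dot w=k_3(\theta x-w),
\end{equation}
where
\begin{equation}\label{eq:alpha}
\alpha(t)=\frac{k_1}{k_2J_\zeta}\int_0^1g'(\psi_r+\sigma e_\psi)\,d\sigma>0 .
\end{equation}
Both equations have the form $\dot z=\beta(t)(f-z)$ with $\beta>0$.
By variation of constants, $z(t)$ is a weighted mean of $z(s)$ and the values of $f$ on $[s,t]$.
In particular,
\begin{equation}\label{eq:lag}
|z(t)|\le E|z(s)|+(1-E)\max_{[s,t]}|f|,\quad E=e^{-\int_s^t\beta}.
\end{equation}

\emph{Step 2: boundedness.}
Let $R=\max\{|x(t_0)|,|w(t_0)|\}$, and let $X,W$ be the maxima of $|x|,|w|$ on an interval of existence $[t_0,T]$.
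By \eqref{eq:lag}, $X\le\max\{R,W\}$ and $W\le\max\{R,|\theta|X\}$.
Since $|\theta|<1$,
\begin{equation}\label{eq:bound}
|x|\le R,\qquad |w|\le R .
\end{equation}
System \eqref{eq:errors} is continuous in $t$ and smooth in the errors wherever $\psi_r$ is finite.
So, by \eqref{eq:bound} and T1.4, the motion exists for all $t\ge t_0$.

\emph{Step 3: convergence.}
Step 4 shows that $\int_{t_0}^\infty\alpha=\infty$.
Letting $t\to\infty$ and then $s\to\infty$ in \eqref{eq:lag}, for each of the two lags, we obtain
\begin{equation*}
\limsup|x|\le\limsup|w|\le|\theta|\limsup|x| .
\end{equation*}
These numbers are finite by \eqref{eq:bound}, so they are zero.

\emph{Step 4: the integral of $\alpha$ diverges.}
In \eqref{eq:alpha}, $J_\zeta\le\delta_q$ and $e_\psi$ is bounded.
It therefore suffices that $\psi_r$ be bounded on a set of times of infinite measure.
Since $\log\cosh$ is $1$-Lipschitz, \eqref{eq:ref} gives
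\begin{equation}\label{eq:ratio}
|v_r-\dot q_d|\le(e^{2|x|}-1)\,|\dot q_d| ,
\end{equation}
and so $|v_r|\le e^{2R}|\dot q_d|$.
As $q_d$ is bounded, the mean value theorem gives times $t_j\in(j,2j)$ with $\dot q_d(t_j)\to0$.
In particular, $0\in\mathcal Q_{\dot q}$ by Assumption~\ref{as:reference}.
As $\ddot q_d$ is bounded, there is $h>0$ such that $\dot q_{\min}/2\le v_r\le\dot q_{\max}/2$ on $[t_j,t_j+h]$ for all large $j$.
The union of these intervals is the required set.

\emph{Step 5: from $\psi_r$ to $\psi_d$.}
By Assumption~\ref{as:reference} and \eqref{eq:ratio}, there is $r>0$ such that $v_r$ and $\dot q_d$ lie in a fixed compact subinterval of $\mathcal Q_{\dot q}$ whenever $|x|\le r$.
There $g^{-1}$ is Lipschitz, so for some constant $L$,
\begin{equation*}
|\psi_r-\psi_d|\le L|x|\qquad\text{whenever }|x|\le r .
\end{equation*}
By \eqref{eq:bound}, T1.4 thus holds if $R\le r$.
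Moreover, for $|x|\le r$ the norms of $(x,w)$ and $(\zeta-\zeta_d,\psi-\psi_d)$ are within constant factors of each other.
Hence \eqref{eq:bound} gives stability of $(\zeta_d,\psi_d)$, and Step 3 gives convergence to it.
\hfill$\blacksquare$

\begin{remark}\label{rem:pointwise}
Steps 1--4 use the compactness in Assumption~\ref{as:reference} only to obtain $0\in\mathcal Q_{\dot q}$.
Suppose instead that $\dot q_d(t)\in\mathcal Q_{\dot q}$ for each $t$ and that $\dot q_{\min}<0<\dot q_{\max}$, and keep the other hypotheses.
Then the limits are still respected, \eqref{eq:bound} holds, and $(e_\zeta,e_\psi)\to0$.
By \eqref{eq:param} and \eqref{eq:ratio}, also $(q-q_d,\dot q-\dot q_d)\to0$.
\end{remark}

\end{document}
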